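# Bounded Expected Lenient Regret and Sharp Minimax Rates in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax lenient regret of Gaussian process (GP) bandits with the squared exponential (SE) and Matérn kernels, both in expectation and with high probability. For the SE kernel, the expected number of actions that are more than $\Delta$ below the optimum can be kept finite over an infinite horizon, without knowing the optimal value. Its minimax order is $\Delta^{-2}(\log\frac1\Delta)^{d+2}/(\log\log\frac1\Delta)^{d+1}$. For Matérn kernels it must grow logarithmically with the horizon. More generally, a universal kernel permits bounded expected lenient regret at every tolerance if and only if its function space has the unique continuation property.

## 1. Introduction

In GP bandit optimization, a learner seeks to maximize an unknown function in a reproducing kernel Hilbert space (RKHS) from noisy evaluations. *Lenient regret* charges the learner only for actions that are more than $\Delta$ below the maximum. Cai, Gomes and Scarlett (2021) bounded this quantity for GP-UCB. They also showed that, with probability $1-\delta$, an elimination algorithm has lenient regret bounded independently of the horizon $T$.

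Their guarantee says nothing about the event of probability $\delta$ on which the maximizer may be discarded forever. Converting it to a bound in expectation, by taking $\delta=1/T$, brings back a dependence on $T$. In addition, their upper and lower bounds differ by dimension-dependent logarithmic factors for the SE kernel, and by polynomial factors for Matérn kernels.

We close these gaps and show that, for the SE kernel, the lenient regret can be made finite *almost surely and in expectation*. Good actions cost nothing, and an analytic function is determined by its values on any small cube. A learner who has settled on a cube can therefore keep checking the whole domain without leaving it. We find the exact order of the resulting regret, and characterize the kernels for which this is possible.

### 1.1 Related Work

Lenient regret is due to Merlis and Mannor (2021), and the closest work to ours is Cai et al. (2021). In the Bayesian GP setting, Takeno and Iwazaki (2026) bound the expected lenient regret of Thompson sampling by a quantity polylogarithmic in $T$. We know of no earlier horizon-free bound in expectation for the SE kernel.

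For the standard regret, Camilleri et al. (2021), Salgia et al. (2021) and Li and Scarlett (2022) attain $\sqrt{T\gamma_T}$ up to logarithmic factors, where $\gamma_T$ is the maximum information gain. Janz et al. (2026) determine the order of $\gamma_T$. The factor $(\log/\log\log)^d$ in SE lower bounds was obtained by Iwazaki (2026) on the sphere and by Ma and Scarlett (2026) on the cube. The latter paper gives matching standard regret bounds for Matérn smoothness $\nu<2$, and leaves a $\sqrt{\log T}$ gap for $\nu\ge2$ and for the SE kernel.

Bounded expected regret is known in structured problems where optimal actions are informative about the others (Lattimore and Munos, 2014; Hao et al., 2020). We combine that idea with polynomial extrapolation of analytic functions (see Demanet and Townsend, 2019). Feng et al. (2024) obtain bounded satisficing regret by testing and restarting, but they require an attainable reward threshold to be given.

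Our algorithm also borrows maximum-variance sampling with fresh data in each stage (Li and Scarlett, 2022), fixed-design confidence bounds (Vakili et al., 2021), and Wald's sequential test.

## 2. Problem Setup

Let $D=[0,1]^d$, and let $k$ be a continuous kernel with $k(x,x)\le1$ and RKHS $\mathcal H_k$. Write $k_x=k(x,\cdot)$. The unknown function lies in $\mathcal F_k(B)=\{f:\|f\|_k\le B\}$. In round $t$ the learner chooses $x_t\in D$ and observes $y_t=f(x_t)+z_t$, with independent $z_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The GP posterior with regularizer $\lambda$ is

$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}\mathbf y_t,\qquad \sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}\mathbf k_t(x),$$

where $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$ and $\mathbf K_t$ is the Gram matrix.

Except in Theorem 3, $k$ is the SE kernel $\exp(-\|x-x'\|^2/(2l^2))$ or a Matérn kernel with any $\nu>0$. The positive constants $c,C,\Delta_0$ depend only on $d,B,\sigma$ and the kernel, and $c,C$ may change between occurrences. Rescaling the observations changes only these constants, so we take $B=1/2$.

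### 2.1 Lenient Regret

Fix a maximizer $x^*$, and put $f^*=f(x^*)$ and $r(x)=f^*-f(x)\in[0,1]$. An action is *bad* if $r(x)>\Delta$. For $T\in\mathbb N\cup\{\infty\}$, define

$$\widetilde R_T^{\rm ind}=\sum_{t\le T}\mathbf 1\{r(x_t)>\Delta\},\quad \widetilde R_T^{\rm gap}=\sum_{t\le T}r(x_t)\mathbf 1\{r(x_t)>\Delta\},\quad \widetilde R_T^{\rm hinge}=\sum_{t\le T}(r(x_t)-\Delta)_+ .$$

Since $\Delta\widetilde R_T^{\rm ind}\le\widetilde R_T^{\rm gap}$ and $\widetilde R_T^{\rm hinge}\le\widetilde R_T^{\rm gap}$, we state upper bounds for $\widetilde R_T^{\rm gap}$.

For $\epsilon\in(0,1]$, let $L(\epsilon)=e+\log(1/\epsilon)$ and

$$M(\epsilon)=\begin{cases}(L(\epsilon)/\log L(\epsilon))^d&\text{SE},\\ \epsilon^{-d/\nu}&\text{Matérn}.\end{cases}$$

The function $M$ is nonincreasing, and there is a fixed integer $p$ such that

$$M(\eta\epsilon)\le\eta^{-p}M(\epsilon)\qquad(0<\eta\le1).\tag{1}$$

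Writing $L=L(\Delta)$, we express our results through

$$N_\Delta=\frac{M(\Delta)}{\Delta^2},\qquad \Lambda=\begin{cases}L^2/\log L&\text{SE},\\ \infty&\text{Matérn}.\end{cases}$$

### 2.2 Confidence Cells and Extrapolation

The algorithm uses two lemmas, both proved in Appendix A.1. The first gives confidence bounds with no union bound over the domain.

**Lemma 1** *(Confidence Cells).* There is a constant $C_0\ge1$ with the following property. Fix $x_1,\dots,x_t$, let $\lambda=u\ge1$ and $\rho\in(0,1]$, and let $K\subseteq\{x:\sigma_t(x)\le\rho\}$ be compact. Then $K$ is a union of at most $CM(\rho)$ nonempty compact sets, called *cells*, that do not depend on the observations. Each cell $S$ satisfies

$$\mathbb P\Big[\sup_S|\mu_t-f|>C_0\rho\Big]\le e^{-u}.$$

**Lemma 2** *(Extrapolation).* Let $k$ be the SE kernel, let $\epsilon\in(0,1]$, and let $U\subseteq D$ be a cube of side $s$. For some $n\le CL(\epsilon)/\log L(\epsilon)$, there are $n^d$ points $\xi\in U$ and polynomials $a_\xi$, of degree less than $n$ in each variable, such that for all $x\in D$,

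$$\Big\|k_x-\sum_\xi a_\xi(x)k_\xi\Big\|_k\le\epsilon,\qquad |a_\xi(x)|\le(n/s)^{nd}.$$

Put $\bar a=\sup_{x\in D}\sum_\xi|a_\xi(x)|$ and $Q=8\sigma^2\bar a^2\epsilon^{-2}(1+\log(2n^d))$. For $q\ge1$, the *$q$-th audit of $U$* queries each $\xi$ exactly $\lceil Q(u+q)\rceil$ times. It returns $\hat f=\sum_\xi\bar y_\xi a_\xi$, where $\bar y_\xi$ is the sample mean at $\xi$. Since $\|\hat f-f\|_\infty\le\epsilon/2+\bar a\max_\xi|\bar y_\xi-f(\xi)|$, the Gaussian tail bound gives

$$\mathbb P\big[\|\hat f-f\|_\infty>\epsilon\big]\le e^{-u-q}.\tag{2}$$

We call the audit *accurate* if $\|\hat f-f\|_\infty\le\epsilon$.

### 2.3 Audited Elimination Algorithm

A *session* is specified by a finite family $\mathcal S$ of sets, a level $\tau$, and a limit $h$. Every set starts *open*, with balance zero. A *charged query* selects a point of an open set $S$, observes $y$, and adds $\tau-y$ to the balance of $S$. A set is *closed* for the rest of the session once its balance exceeds $h$.

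The algorithm takes $\Delta$ and a confidence parameter $u\ge3$. Define

$$\epsilon_j=(3/4)^j,\quad J=\min\{j:\epsilon_j\le\Delta/25\},\quad u_j=u+J-j,\quad h_j=\frac{\sigma^2u_j}{\epsilon_j},\quad\rho_j=\frac{\epsilon_j}{6C_0}.$$

Sessions in stage $j$ have limit $h_j$, and all free choices are made by fixed rules. An *epoch* starts from $\mathcal S_0=\{D\}$ and $v_0=-1/2$, and runs two steps in each stage $j=0,\dots,J-1$.

**(i) Test the value.** Start a session on $\mathcal S_j$ at level $v_j+4\epsilon_j$. Make arbitrary charged queries until every set is closed or their number exceeds $|\mathcal S_j|(1+4h_j/\epsilon_j)$. If this budget is exceeded, set $v_{j+1}=v_j+2\epsilon_j$. Otherwise set $v_{j+1}=v_j$.

**(ii) Refine the cells.** Start a new session on $\mathcal S_j$ at level $v_j-2\epsilon_j$, and a fresh GP with $\lambda=u_j$. Let $K$ denote the current union of the open sets.

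- While the posterior standard deviation exceeds $\rho_j$ somewhere on $K$, query its maximizer over $K$ twice. Charge the first observation to an open set containing the point, and give only the second to the GP.
- If every set is closed, start a new epoch.
- Otherwise split $K$ into cells by Lemma 1. Replace each cell $S$ by $\{x\in S:\mu(x)\ge\max_S\mu-\epsilon_j/3\}$, where $\mu$ is the final posterior mean. These sets form $\mathcal S_{j+1}$.

**Final stage $J$.** Take the coarsest tiling of $D$ by congruent cubes within each of which $\|k_x-k_{x'}\|_k\le\epsilon_J$. For each set in $\mathcal S_J$, choose a cube that meets it. Start a session on the chosen cubes at level $v_J-3\epsilon_J$. Stay in one cube $U$ until it closes, charging every query, and then move to the next.

- For a Matérn kernel, repeatedly query the center of $U$.
- For the SE kernel, run audits $q=1,2,\dots$ of $U$ at accuracy $\epsilon_J$. Close $U$ also if an audit gives $\max_D\hat f-\max_U\hat f>4\epsilon_J$.

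If all the cubes close, start a new epoch.

## 3. Lenient Regret Bounds

This section states our results. Their proofs are in Appendix A.

### 3.1 Lenient Regret of Audited Elimination

**Theorem 1** *(Upper Bounds).* There is a constant $C_1$ such that, for all $\Delta\le\Delta_0$, $u\ge3$ and $f\in\mathcal F_k(B)$, audited elimination satisfies the following.

(i) With probability at least $1-6e^{-u}$, we have $\widetilde R_\infty^{\rm gap}\le C\Delta N_\Delta u$.

(ii) For every $T\in\mathbb N\cup\{\infty\}$,

$$\mathbb E\,\widetilde R_T^{\rm gap}\le C\Delta\Big(N_\Delta u+e^{-u}\min\{T,\,ue^{C_1\Lambda}\}\Big).$$

**Specialization to the SE kernel.** For every $u$, the lenient regret over an infinite run has finite expectation, and so is finite almost surely. The choice $u=3+C_1\Lambda$ does not involve $T$ and gives

$$\mathbb E\,\widetilde R_\infty^{\rm ind}\le\frac{C}{\Delta^2}\cdot\frac{L^{d+2}}{(\log L)^{d+1}}.$$

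**Comparison to existing bounds.** Taking $u=\log(6/\delta)$ gives $\widetilde R_\infty^{\rm ind}\le CN_\Delta\log\frac1\delta$ with probability $1-\delta$. The table compares this with Theorems 2 and 3 of Cai et al. (2021) for constant $\delta$. The notation $O^*$ hides dimension-independent logarithmic factors.

| Kernel | Their upper bound | Their lower bound | This paper |
|---|---|---|---|
| SE | $O^*(\Delta^{-2}L^{2d})$ | $\Omega(\Delta^{-2}L^{d/2})$ | $\Theta(\Delta^{-2}(L/\log L)^d)$ |
| Matérn | Polynomially suboptimal, needs $d<2\nu$ | $\Omega(\Delta^{-2-d/\nu})$ | $\Theta(\Delta^{-2-d/\nu})$ for all $d,\nu$ |

### 3.2 Algorithm-Independent Lower Bounds

Let $X_T$ count the rounds $t\le T$ with $r(x_t)\ge2\Delta$. Then $\widetilde R_T^{\rm ind}\ge X_T$ and $\widetilde R_T^{\rm gap}\ge\widetilde R_T^{\rm hinge}\ge\Delta X_T$.

**Theorem 2** *(Lower Bounds).* Let $\Delta\le\Delta_0$, $\delta\in(0,1/8]$ and $T\in\mathbb N\cup\{\infty\}$. For any algorithm:

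(i) some $f\in\mathcal F_k(B)$ has $X_T\ge c\min\{T,N_\Delta\log\frac1\delta\}$ with probability at least $\delta$;

(ii) some $f\in\mathcal F_k(B)$ has $\mathbb EX_T\ge cN_\Delta\min\{\log(1+T/N_\Delta),\Lambda\}$.

The Matérn case of (i) is due to Cai et al. (2021), and is included for completeness. Taking $u=3+\min\{\log(1+T/N_\Delta),C_1\Lambda\}$ in Theorem 1 yields our main conclusion.

**Corollary 1** *(Minimax Expected Lenient Regret).* Uniformly over $\Delta\le\Delta_0$ and $N_\Delta\le T\le\infty$,

$$\inf_{\rm algorithms}\ \sup_{f\in\mathcal F_k(B)}\mathbb E\,\widetilde R_T^{\rm ind}=\Theta\Big(N_\Delta\min\Big\{\log\Big(1+\frac T{N_\Delta}\Big),\ \Lambda\Big\}\Big).$$

For $\widetilde R_T^{\rm gap}$ and $\widetilde R_T^{\rm hinge}$, the minimax order is $\Delta$ times this quantity.

**Discussion.** For the SE kernel, the minimax regret grows logarithmically until $\log T$ is of order $L^2/\log L$, and then saturates. Informally, the good region can have width $\Delta^{\Theta(1)}$, and extrapolating a polynomial of degree $L/\log L$ from it amplifies the noise by $\exp(\Theta(L^2/\log L))$. The audits are thus very long, and they rely on the kernel being correct. We make no claim of practical efficiency.

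### 3.3 General Kernels

A kernel is *universal* if $\mathcal H_k$ is dense in $C(D)$. It has *unique continuation* if no nonzero element of $\mathcal H_k$ vanishes on a subcube of $D$ with positive side.

**Theorem 3** *(A Dichotomy).* Let $k$ be continuous and universal.

(i) If $k$ has unique continuation, then for every $\Delta>0$ some algorithm satisfies $\sup_{f\in\mathcal F_k(B)}\mathbb E\,\widetilde R_\infty^{\rm ind}<\infty$.

(ii) Otherwise, for each sufficiently small fixed $\Delta$, the minimax value of $\mathbb E\,\widetilde R_T^{\rm ind}$ is $\Theta(\log T)$ as $T\to\infty$.

### 3.4 Unknown Tolerance

Unlike the algorithms of Cai et al. (2021), audited elimination uses $\Delta$. Little is lost without it in the high-probability bound, but it is necessary for the bound in expectation.

**Theorem 4** *(Algorithms That Do Not Know $\Delta$).*

(i) For $\delta\in(0,1/8]$, one algorithm satisfies $\widetilde R_\infty^{\rm gap}\le C\Delta N_\Delta\log(M(\Delta)/\delta)$ simultaneously for all $\Delta\le\Delta_0$, with probability at least $1-\delta$.

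(ii) For the SE kernel, any $a>0$, and any algorithm not depending on $\Delta$, some $f\in\mathcal F_k(B)$ has $\sup_{0<\Delta<1}\Delta^a\,\mathbb E\,\widetilde R_\infty^{\rm ind}=\infty$.

## 4. Conclusion

We have obtained matching bounds for three notions of lenient regret under the SE and Matérn kernels. For universal kernels, unique continuation decides whether the expected lenient regret stays bounded. We have not determined the dependence of the constants on $d$, or whether the term $\log M(\Delta)$ in Theorem 4(i) is needed.

## Appendix A. Proofs of Main Results

### A.1 Auxiliary Results

**Proof of Lemma 2.** On each side of $U$, take $n$ nodes spaced $s/n$ apart, and let $a_\xi$ be the tensor-product Lagrange basis. Each linear factor of $a_\xi$ has magnitude at most $n/s$ on $D$. This gives the second bound.

Let $\|g\|_k\le1$. The reproducing property for derivatives gives

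$$|\partial^\alpha g|\le\prod_i l^{-\alpha_i}\sqrt{(2\alpha_i-1)!!}\le\prod_i(\sqrt2/l)^{\alpha_i}\sqrt{\alpha_i!}.$$

Let $R_i$ be the interpolation remainder operator in coordinate $i$. By the Hermite–Genocchi formula, $R_ig$ is the nodal polynomial, which has magnitude at most one on $[0,1]$, times an average of $\partial_i^ng/n!$. A product of $m$ distinct such operators applied to $g$ is therefore bounded by $\theta^m$, where $\theta=(\sqrt2/l)^n/\sqrt{n!}$.

The interpolant is $\prod_i(I-R_i)g$, so its error is at most $(1+\theta)^d-1$. This is at most $\epsilon$ for $n=\lceil CL(\epsilon)/\log L(\epsilon)\rceil$. Taking the supremum over $g$ gives the first bound. ∎

**Lemma 3** *(Piecewise Polynomial Features).* For $\epsilon\in(0,1]$, there are $m,n\ge1$ with $mn^d\le CM(\epsilon)$ such that $D$ is tiled by $m$ cubes with the following property. On each cube, $\|k_x-P(x)\|_k\le\epsilon$ for a polynomial map $P:\mathbb R^d\to\mathcal H_k$ of degree at most $n$.

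*Proof.* For the SE kernel, apply Lemma 2 with $U=D$.

A Matérn kernel has spectral density $\varphi(\omega)\le C(1+\|\omega\|)^{-2\nu-d}$. The map $k_x\mapsto e^{\mathrm i\omega\cdot x}$ embeds $\mathcal H_k$ isometrically in $L^2(\varphi)$, viewed as a real Hilbert space. Fix an integer $n>\nu$. On a cube with center $x_0$ and side $s$, use the approximation

$$\mathbf 1\{\|\omega\|\le1/s\}\,e^{\mathrm i\omega\cdot x_0}\sum_{j<n}\frac{(\mathrm i\omega\cdot(x-x_0))^j}{j!}.$$

Its squared error is at most $\int_{\|\omega\|>1/s}\varphi+C\int_{\|\omega\|\le1/s}(s\|\omega\|)^{2n}\varphi\le Cs^{2\nu}$. Project orthogonally onto $\mathcal H_k$, and take $1/s=\lceil C\epsilon^{-1/\nu}\rceil$. ∎

For a fixed design, let $\Phi g=(g(x_i))_{i\le t}$, $A=\lambda(\Phi^*\Phi+\lambda I)^{-1}$ and $\psi(x)=A^{1/2}k_x$. Then $0\preceq A\preceq I$, and $\langle\psi(x),\psi(x')\rangle$ is the posterior covariance. Moreover,

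$$\mu_t(x)-f(x)=-\langle f,Ak_x\rangle+\zeta(x),\qquad\zeta(x)=\lambda^{-1}\langle\mathbf z,\Phi Ak_x\rangle.$$

The first term has magnitude at most $B\sigma_t(x)$. Since $A\Phi^*\Phi A\preceq\lambda A$, the centered Gaussian process $\zeta$ satisfies

$$\operatorname{Var}\zeta(x)\le\frac{\sigma^2}\lambda\sigma_t^2(x),\qquad\operatorname{Var}(\zeta(x)-\zeta(x'))\le\frac{\sigma^2}\lambda\|\psi(x)-\psi(x')\|^2.\tag{3}$$

The next lemma applies the low-rank-plus-remainder argument for information gain (see Janz et al., 2026) one variance scale at a time.

**Lemma 4** *(Variance Reduction).* Let $\lambda\ge1$ and $\rho\in(0,1]$. Suppose $x_t$ maximizes $\sigma_{t-1}$ over $K_t$, where $K_1\supseteq K_2\supseteq\cdots$. Then $\sigma_{t-1}(x_t)>\rho$ for at most $C\lambda M(\rho)/\rho^2$ indices $t$.

*Proof.* The numbers $\sigma_{t-1}(x_t)\le1$ are nonincreasing. Fix $a=2^{-i}$, and consider the $N$ consecutive indices for which they lie in $(a/2,a]$. Let $\psi$ be the feature map at the start of this block. By nestedness, $\|\psi(x_t)\|\le a$ throughout the block.

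By Lemma 3, all the vectors $\psi(x)$ lie within $a/4$ of a subspace of some dimension $b\le CM(a)$. With sums taken over the block,

$$\frac{Na^2}{8\lambda}\le\sum_t\log\Big(1+\frac{\sigma_{t-1}^2(x_t)}\lambda\Big)=\log\det\Big(I+\frac1\lambda\sum_t\psi(x_t)\otimes\psi(x_t)\Big)\le b\log\Big(1+\frac{Na^2}{\lambda b}\Big)+\frac{Na^2}{16\lambda}.$$

The last step applies Fischer's determinant inequality, followed by AM–GM on the subspace and $\log\det(I+\Sigma)\le\operatorname{tr}\Sigma$ on its complement.

Thus $y=Na^2/(\lambda b)$ satisfies $y\le16\log(1+y)$, so $N\le C\lambda M(a)/a^2$. Sum this over dyadic $a>\rho$. ∎

We also need a packing bound. Its proof is Vitushkin's slicing argument (see Yomdin and Comte, 2004), run with Gaussian hyperplanes. We use Milnor's (1964) theorem: the common zero set in $\mathbb R^d$ of polynomials of degree at most $n$ has at most $n(2n-1)^{d-1}$ connected components. These components are semialgebraic, and hence path-connected.

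**Lemma 5** *(Packing).* Let $P$ be a polynomial map of degree at most $n$ from $\mathbb R^d$ to a Hilbert space, where $n\ge1$. For $\eta\in(0,1]$, any $\eta$-separated subset of $\{P(x):\|P(x)\|\le1\}$ has at most $C(n/\eta)^d$ elements.

*Proof.* We may assume that the target space is finite-dimensional. Give $\mathbb R^d$ the pseudometric equal to the angle between $(1,P(x))$ and $(1,P(x'))$, and write $\mathcal B$ for its closed balls. When $\|P(x)\|,\|P(x')\|\le1$, this angle is at least $\|P(x)-P(x')\|/2$. Choose a preimage $x$ of each separated point, and put $s=\eta/(5(d+1))$. The balls $\mathcal B(x,(d+1)s)$ are then disjoint.

Let $g_1,\dots,g_{d+1}$ be independent standard Gaussian vectors, and set

$$V_i=\{y\in\mathbb R^d:\langle g_j,(1,P(y))\rangle=0\text{ for all }j\le i\},\qquad V_0=\mathbb R^d.$$

Almost surely $V_{d+1}$ is empty. Indeed, the first coordinates of the $g_j$ have a joint density given the other coordinates, while a polynomial image of $\mathbb R^d$ in $\mathbb R^{d+1}$ is a null set.

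Fix a center $x$. Let $E_i$ be the event that $V_i$ meets $\mathcal B(x,is)$. Let $F_i$ be the event that some component of $V_i$ lies inside $\mathcal B(x,(d+1)s)$.

On $E_i\setminus F_i$ with $i\le d$, take $y\in V_i\cap\mathcal B(x,is)$. There is a path in $V_i$ from $y$ that leaves $\mathcal B(x,(d+1)s)$. Stop it at the first point $y'$ at distance $s$ from $y$. With conditional probability $s/\pi$, the function $\langle g_{i+1},(1,P(\cdot))\rangle$ has opposite signs at $y$ and $y'$. It then vanishes on the stopped path, so $E_{i+1}$ occurs. Hence

$$\mathbb P[E_i]\le\mathbb P[F_i]+(\pi/s)\,\mathbb P[E_{i+1}].$$

Since $\mathbb P[E_0]=1$ and $\mathbb P[E_{d+1}]=0$, we obtain $1\le\sum_{i=0}^d(\pi/s)^i\,\mathbb P[F_i]$. Now sum over the centers. By disjointness and Milnor's bound, their number is at most $(d+1)(\pi/s)^d(2n)^d$. ∎

**Proof of Lemma 1.** We use the pseudometric $\|\psi(x)-\psi(x')\|$. Let $\mathcal N_i$ be a maximal $2^{-i}\rho$-separated subset of $K$.

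Apply Lemma 3 with accuracy $2^{-i}\rho/4$. On each cube, the map $A^{1/2}P/(2\rho)$ sends the points of $\mathcal N_i$ to a $2^{-i}/4$-separated subset of the unit ball. Lemma 5 and (1) give

$$|\mathcal N_i|\le N_02^{bi},\qquad N_0=CM(\rho),\quad b=p+d.$$

Choose an integer $i_0\ge0$ with $2^{i_0}\ge N_0$. Attach each $x\in K$ to a nearest point of $\mathcal N_{i_0}$. For $1\le i\le i_0$, attach each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i-1}$. Every $x$ is then within $2^{1-i}\rho$ of its ancestor at level $i$.

Order $\mathcal N_{i_0}$ so that the descendants of each node form an interval. For each $0\le i\le i_0$, cut this list after every $2^{(b+1)i}$-th interval of level $i$. This makes at most $\sum_iN_02^{-i}\le2N_0$ cuts. Define a cell as the closure of the set of points attached to one piece of the list.

For every $i\ge0$, each cell is covered by $2^{(b+1)i}$ closed balls of radius $2^{1-i}\rho$. For $i\le i_0$ this follows from the cuts, and for $i>i_0$ we can use all of $\mathcal N_i$.

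By (3) and Dudley's entropy bound, each cell $S$ satisfies $\mathbb E\sup_S|\zeta|\le C\sigma\rho/\sqrt u$. By Gaussian concentration, the supremum exceeds its mean by $\sqrt2\sigma\rho$ with probability at most $e^{-u}$. (See Boucheron et al., 2013, for both inequalities.) Adding the bias bound $B\rho$ completes the proof. ∎

Finally, consider a session in stage $j$, and abbreviate $\epsilon=\epsilon_j$ and $h=h_j$. We may generate the noise of the queries charged to $S$ from its own independent sequence $z_{S,1},z_{S,2},\dots$. Define

$$Z_S=\sup_{m\ge0}\Big(\Big|\sum_{i\le m}z_{S,i}\Big|-m\epsilon\Big).$$

**Lemma 6** *(Sessions).*

(a) If $x_1,\dots,x_m$ are the first $m$ queries charged to $S$, then $\sum_{i<m}(\tau-\epsilon-f(x_i))\le h+Z_S$.

(b) If $f\ge\tau+\epsilon$ on $S$ and $Z_S\le h$, then the balance of $S$ never exceeds $h$.

(c) Conditionally on the past, $\mathbb EZ_S\le h$, $\ \mathbb P[Z_S>h]\le e^{-u_j}$, and $\mathbb P[\sum_SZ_S>3|\mathcal S|h]\le e^{-u_j}$.

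*Proof.* The balance after $m$ queries is $\sum_{i\le m}(\tau-f(x_i)-z_{S,i})$. Part (a) holds because the balance after $m-1$ queries is at most $h$. In the setting of (b), the balance never exceeds $Z_S$.

The maximal inequality for the martingales $\exp\big(2\epsilon\sigma^{-2}(\pm\sum_{i\le m}z_{S,i}-m\epsilon)\big)$ gives $\mathbb P[\epsilon Z_S/\sigma^2>a]\le2e^{-2a}$. This proves the first two claims of (c), and shows that $\mathbb E\exp(\epsilon Z_S/\sigma^2)\le3$. By independence, the last probability is at most $(3e^{-3u_j})^{|\mathcal S|}\le e^{-u_j}$. ∎

### A.2 Bounding the Large Gap Regret (Theorem 1)

Steps 1–4 concern a single epoch.

**Step 1: Deterministic bounds.** Lemmas 1 and 4, together with (1), show that $|\mathcal S_j|\le CM(\epsilon_j)$, and that stage $j<J$ lasts at most $W_j=Cu_jM(\epsilon_j)/\epsilon_j^2$ rounds. Since $u_j\le u(1+J-j)$ and $\epsilon_J=\Theta(\Delta)$, summing geometric series gives

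$$\sum_{j\le J}W_j\le CuN_\Delta,\qquad\sum_{j\le J}\big(\epsilon_jW_j+|\mathcal S_j|(1+h_j)\big)\le Cu\Delta N_\Delta.\tag{4}$$

**Step 2: An invariant.** Let $\mathcal I_j$ be the following statement:

> $v_j\le f^*\le v_j+8\epsilon_j$, and some $S^*\in\mathcal S_j$ contains $x^*$ and has $r\le\epsilon_j$ throughout.

Clearly $\mathcal I_0$ holds. Given $\mathcal I_j$ with $j<J$, fix such an $S^*$. Call stage $j$ *successful* if:

- in both sessions, $Z_{S^*}\le h_j$ and $\sum_SZ_S\le3|\mathcal S_j|h_j$;
- in step (ii), $|\mu-f|\le\epsilon_j/6$ on the first untrimmed cell containing $x^*$, if there is one.

The design, the set $K$ and its cells depend only on the past and on the charged observations. They are therefore independent of the noise in the observations given to the GP. So Lemma 1 applies conditionally, and with Lemma 6(c), the stage fails with probability at most $5e^{-u_j}$.

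We claim that success implies $\mathcal I_{j+1}$. Consider step (i).

- If $f^*\le v_j+2\epsilon_j$, Lemma 6(a) limits each set to $1+(h_j+Z_S)/\epsilon_j$ queries, so the budget is not exceeded. Exceeding it thus implies $f^*>v_j+2\epsilon_j$.
- If the budget is not exceeded, then $S^*$ was closed. Lemma 6(b) gives $\min_{S^*}f<v_j+5\epsilon_j$, so $f^*<v_j+6\epsilon_j$.

In either case, $v_{j+1}\le f^*\le v_{j+1}+6\epsilon_j=v_{j+1}+8\epsilon_{j+1}$.

In step (ii) we have $f\ge v_j-\epsilon_j=\tau+\epsilon_j$ on $S^*$. So $S^*$ stays open and $x^*\in K$. In the designated cell, $x^*$ survives trimming, and every survivor has $r\le2\epsilon_j/3\le\epsilon_{j+1}$. This proves the claim.

Let $j_0$ be the first unsuccessful stage among $0,\dots,J-1$, with $j_0=J$ if there is none. Then $\mathcal I_j$ holds for all $j\le j_0$, and

$$\mathbb P[j_0<J]\le3e^{-u},\qquad\mathbb E\big[\epsilon_{j_0}\mathbf 1\{j_0<J\}\big]\le5e^{-u}\epsilon_J\sum_{i\ge1}\Big(\frac4{3e}\Big)^i\le C\Delta e^{-u}.\tag{5}$$

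**Step 3: A bound on every sample path.** The sequence $v_j$ is nondecreasing, and every level in stage $j$ is at least $v_j-3\epsilon_j$. Hence $f^*-\tau+\epsilon_j\le12\epsilon_{\min(j,j_0)}$, even after a failure. By Lemma 6(a) and $r\le1$, the first $m$ queries charged to a set $S$ in stage $j$ satisfy

$$\sum_{i\le m}r(x_i)\le1+h_j+Z_S+12m\,\epsilon_{\min(j,j_0)}.\tag{6}$$

The uncharged queries of step (ii) only repeat charged points.

Call a cube in the final stage *bad* if it contains a bad action. Only bad cubes contribute lenient regret, and $r>24\epsilon_J$ throughout each of them. If $j_0=J$, then on a bad cube $U$ we have $\tau-\epsilon_J-f\ge r-12\epsilon_J\ge r/2$. By Lemma 6(a), $U$ then contributes at most $1+2(h_J+Z_U)$ in total. If $j_0<J$, we use (6) instead.

Let $T_{\rm bad}$ be the number of final-stage rounds spent in bad cubes. Let $Y$ be the sum of $2(1+h_j+Z_S)$ over all sets in all sessions of the epoch. The large gap regret in the first $T$ rounds of the epoch is at most

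$$Y+12\sum_{j<J}(\epsilon_j+\epsilon_{j_0})W_j+12\,\epsilon_{j_0}\mathbf 1\{j_0<J\}\min\{T,T_{\rm bad}\}.\tag{7}$$

**Step 4: The high-probability bound.** Suppose $j_0=J$, and let $U^*$ be the cube chosen for $S^*$. On $U^*$ we have $f\ge f^*-2\epsilon_J\ge\tau+\epsilon_J$. An accurate audit of $U^*$ gives $\max_D\hat f-\max_{U^*}\hat f\le4\epsilon_J$, so it cannot close $U^*$.

Each audit uses a fixed segment of its cube's noise sequence. Thus (2) applies whether or not that audit is reached. With conditional probability at least $1-3e^{-u}$, all audits of $U^*$ are accurate, $Z_{U^*}\le h_J$, and $\sum_UZ_U\le3|\mathcal S_J|h_J$.

Combining this with (4) and (5), we find that with probability at least $1-6e^{-u}$, the epoch never ends, $j_0=J$, and $Y\le Cu\Delta N_\Delta$. Part (i) now follows from (7).

**Step 5: The bound in expectation.** For the SE kernel, $\|k_x-k_{x'}\|_k\le\|x-x'\|/l$, so the final cubes have side $s\ge c\Delta$. Lemma 2 gives $\log\bar a\le Cn\log(n/s)\le C\Lambda$. Audit $q$ therefore takes at most $(u+q)e^{C\Lambda}$ rounds.

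An accurate audit of a bad cube gives $\max_D\hat f-\max_U\hat f>22\epsilon_J$, and closes it. So audit $q$ of a bad cube is reached with probability at most $e^{-(q-1)}$. Conditionally on *any* history before the final stage,

$$\mathbb E[T_{\rm bad}\mid\text{history}]\le CM(\Delta)\sum_{q\ge1}(u+q)e^{C\Lambda}e^{-(q-1)}\le ue^{C_1\Lambda}.$$

For Matérn kernels this bound is vacuous, as $\Lambda=\infty$.

Lemma 6(c) and (4) give $\mathbb EY\le Cu\Delta N_\Delta$, and (5) gives $\mathbb E\epsilon_{j_0}\le C\Delta$. Using (5) again for the last term, the expectation of (7) is at most

$$C\Delta\big(uN_\Delta+e^{-u}\min\{T,ue^{C_1\Lambda}\}\big).$$

Each epoch starts afresh, and ends with probability at most $6e^{-3}<1/2$. Summing over epochs costs at most a factor of two, which proves part (ii). ∎

### A.3 Proofs of the Lower Bounds (Theorem 2)

**Lemma 7** *(Hard Functions).* For $\Delta\le\Delta_0$, there are $f_0,\dots,f_m\in\mathcal F_k(B)$ with $m\ge cM(\Delta)$, a set $G\subseteq D$, and a number $0\le\kappa\le e^{-c\Lambda}$ such that:

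(a) under $f_0$, we have $r\ge2\Delta$ outside $G$;

(b) under each $f_i$ with $i\ge1$, we have $r\ge2\Delta$ on $G$;

(c) $\sum_{i\ge1}(f_i-f_0)^2$ is at most $C\Delta^2$ on $D$, and at most $C\kappa\Delta^2$ on $G$.

*Proof for Matérn kernels.* We use disjoint bumps, in the manner of Scarlett et al. (2017) and Cai et al. (2021). The RKHS norm on $\mathbb R^d$ is equivalent to the Sobolev norm of order $\nu+d/2$ (Wendland, 2004). A fixed smooth nonnegative bump of height one, rescaled to be supported inside a cube of side $s\le1$, therefore has norm at most $Cs^{-\nu}$.

Tile $D$ by cubes with $1/s=\lfloor c\Delta^{-1/\nu}\rfloor$, carrying bumps $b_0,\dots,b_m$. Take $f_0=2\Delta b_0$ and $f_i=f_0+4\Delta b_i$. Let $G$ be the cube of $b_0$. Then (a)–(c) hold with $\kappa=0$.

*Proof for the SE kernel.* We give $f_0$ many nearly optimal ridges but a very thin good region, near which the perturbations vanish to high order.

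Let $n=\lfloor c_1L/\log L\rfloor$ for a small constant $c_1$. Let $\xi_1>\dots>\xi_{2n}$ be the Chebyshev nodes of $[0,1]$, so that $\xi_1,\dots,\xi_n>1/2$. In terms of the Chebyshev polynomials $\mathsf T_j$, their Lagrange basis is

$$\ell_i(t)=\frac1{2n}\Big(1+2\sum_{j=1}^{2n-1}\mathsf T_j(2\xi_i-1)\,\mathsf T_j(2t-1)\Big).$$

Discrete orthogonality gives Fejér's bound $\sum_i\ell_i(t)^2=\frac1{2n}\big(1+2\sum_j\mathsf T_j(2t-1)^2\big)\le2$ on $[0,1]$. Define

$$\chi(t)=\sum_{j=n}^{4n}\binom{4n}jt^j(1-t)^{4n-j},\qquad P(t)=t\prod_{i=1}^n(t-\xi_i)^2.$$

On $[0,1]$, these polynomials have the following properties:

- $0\le\chi(t)\le\min\{1,(16t)^n\}$, and $\chi(t)\ge1/2$ for $t\ge1/2$;
- $P(t)\ge0$, and $P(t)\ge16^{-n}t$ for $t\le1/4$.

Let $w(x)=e^{-\|x\|^2/(2l^2)}$ and $w_0=\min_Dw$, and write $x^{(j)}$ for the coordinates of $x$. For $\mathbf i\in\{1,\dots,n\}^d$, set

$$f_0(x)=w(x)\Big(3\Delta(1-4x^{(1)})-\sqrt\Delta\,P(x^{(1)})\Big),$$

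$$f_{\mathbf i}(x)=f_0(x)+\frac{32\Delta}{w_0}\,w(x)\,\chi(x^{(1)})\prod_{j=1}^d\ell_{i_j}(x^{(j)}).$$

There are $m=n^d\ge cM(\Delta)$ alternatives.

We first check the norms. The expansion $k(x,x')=\sum_\alpha w(x)x^\alpha\,w(x')x'^\alpha/(l^{2|\alpha|}\alpha!)$ gives $\|wx^\alpha\|_k\le l^{|\alpha|}\sqrt{\alpha!}$. The absolute values of the coefficients of $\mathsf T_j(2t-1)$ sum to $\mathsf T_j(3)\le6^j$. Each of our functions is thus $\sqrt\Delta\,w$ times a polynomial of degree at most $Cn$, whose absolute coefficients sum to at most $e^{Cn}$. For small $c_1$ and $\Delta_0$, its norm is at most

$$\sqrt\Delta\,e^{Cn\log n}\le C\Delta^{1/4}\le B.$$

Put $s=3\cdot16^n\sqrt\Delta$, $G=\{x\in D:x^{(1)}<s\}$ and $\kappa=(16s)^{2n}$. Since $n=o(L)$, we have $16s\le\Delta^{1/3}$ for small $\Delta$. Hence $\kappa\le\Delta^{2n/3}\le e^{-c\Lambda}$.

For (a), note that $f_0(0)=3\Delta$. If $s\le x^{(1)}\le1/4$, then $\sqrt\Delta\,P(x^{(1)})\ge3\Delta$, so $f_0(x)\le0$. If $x^{(1)}\ge1/4$, both terms of $f_0$ are nonpositive.

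Property (c) follows from $\sum_{\mathbf i}(f_{\mathbf i}-f_0)^2\le2^d(32\Delta/w_0)^2\chi(x^{(1)})^2$.

For (b), evaluate at $(\xi_{i_1},\dots,\xi_{i_d})$. There $P$ vanishes, so $f_{\mathbf i}\ge-9\Delta+16\Delta=7\Delta$. On $G$, we have $f_{\mathbf i}\le3\Delta+C\sqrt\kappa\,\Delta\le4\Delta$. ∎

**Proof of Theorem 2.** Fix a finite $T'\le T$. Let $\mathbb P_i$ be the law of the first $T'$ rounds under $f_i$, and let $T_{\rm out}$ count the queries outside $G$ in these rounds. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac1{2\sigma^2}\,\mathbb E_0\sum_{t\le T'}(f_i-f_0)^2(x_t).$$

Average over $i$ and use Lemma 7(c). For some $i\ge1$, the divergence is at most $\mathbb E_0[T_{\rm out}+\kappa(T'-T_{\rm out})]/\bar N$, where $\bar N=c_2N_\Delta$ for a constant $c_2\le1$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P_0[E]+\mathbb P_i[E^c]\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_i)}$ for any event $E$. Thus

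$$\mathbb P_0\Big[T_{\rm out}\ge\frac{T'}2\Big]+\mathbb P_i\Big[T_{\rm out}<\frac{T'}2\Big]\ge\frac12\exp\Big(-\frac{\mathbb E_0[T_{\rm out}+\kappa(T'-T_{\rm out})]}{\bar N}\Big).\tag{8}$$

By Lemma 7(a) and (b), each event on the left implies $X_T\ge T'/2$ under the corresponding function.

For (i), take $T'=\min\{T,\lfloor\bar N\log\frac1{4\delta}\rfloor\}$. The right side of (8) is at least $\frac12e^{-T'/\bar N}\ge2\delta$, so one of the two probabilities is at least $\delta$. It remains to note that $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$.

For (ii), let $R$ be the largest value of $\mathbb EX_T$ over $f_0,\dots,f_m$, and suppose $\kappa T'\le\bar N$. Since $\mathbb E_0T_{\rm out}\le R$, Markov's inequality and (8) give $4R/T'\ge\frac12e^{-1-R/\bar N}$. Using $ye^y\le e^{2y}-1$ with $y=R/\bar N$, we obtain

$$R\ge\frac{\bar N}2\log\Big(1+\frac{T'}{8e\bar N}\Big)\ge\frac{\bar N}{16e}\log\Big(1+\frac{T'}{\bar N}\Big).\tag{9}$$

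Take $T'=\min\{T,\lfloor\bar N/\kappa\rfloor\}$, or let $T'\to\infty$ if this is infinite. The last logarithm is then at least $\min\{\log(1+T/N_\Delta),\log(1/\kappa)\}$, and $\log(1/\kappa)\ge c\Lambda$. ∎

### A.4 Proof of the Dichotomy (Theorem 3)

In this subsection, constants may also depend on $\Delta$.

**(i)** Put $\epsilon=\Delta/3$. Tile $D$ by finitely many cubes, on each of which every $f\in\mathcal F_k(B)$ varies by at most $\epsilon$.

For each cube $U$, unique continuation says that $\{k_\xi:\xi\in U\}$ has dense span in $\mathcal H_k$. Take a finite $\epsilon/2$-net of the compact set $\{k_x:x\in D\}$, and approximate each of its elements within $\epsilon/2$ from that span. This gives finitely many $\xi\in U$, and functions $a_\xi$ taking finitely many values, with $\|k_x-\sum_\xi a_\xi(x)k_\xi\|_k\le\epsilon$ on $D$.

As in (2), each cube therefore admits a $q$-th audit of length at most $Cq$ that is accurate with probability at least $1-e^{-q}$. Run audit 1 in any cube. Run audit $q+1$ in a cube containing a maximizer of the estimate from audit $q$.

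If audit $q$ is accurate, every point of that cube has $r\le3\epsilon=\Delta$. Hence $\mathbb E\,\widetilde R_\infty^{\rm ind}\le\sum_{q\ge1}Cqe^{-(q-1)}<\infty$, uniformly in $f$.

**(ii)** Let $g\ne0$ vanish on a cube $G$. After scaling and a possible change of sign, $\|g\|_k\le B/2$ and $a=\max g>0$. By universality, some $\phi\in\mathcal H_k$ is at least one at the center of $G$ and nonpositive outside $G$.

Let $f_0=b\phi$, with $b>0$ small enough that $\|f_0\|_k\le\min\{B/2,a/4\}$, and let $f_1=f_0+g$. Under $f_0$, we have $r\ge b$ outside $G$. Under $f_1$, we have $r\ge a/2$ on $G$. The two functions agree on $G$.

If $2\Delta\le\min\{b,a/2\}$, the derivation of (9) applies with $\kappa=0$ and $\bar N=2\sigma^2/\|g\|_\infty^2$. This gives the lower bound $\Omega(\log T)$.

For the upper bound, use the tiling from part (i). Sample each center $\lceil C\log T\rceil$ times, so that all estimates are within $\epsilon$ with probability at least $1-1/T$. Then commit to the empirically best center. ∎

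### A.5 Proof for Unknown Tolerance (Theorem 4)

**(i)** We use ordinary phased elimination. Start from $K_0=D$. In phase $j$, use a fresh GP with $\lambda=u_j:=\log(C(j+2)^2M(\epsilon_j)/\delta)$. Sample maximum-variance points of $K_j$ until the posterior standard deviation is at most $\rho_j$ on $K_j$. Then set

$$K_{j+1}=\{x\in K_j:\mu(x)\ge\max_{K_j}\mu-\epsilon_j/3\}.$$

Apply Lemma 1 with a union bound over all cells and phases. With probability at least $1-\delta$, we have $|\mu-f|\le\epsilon_j/6$ on $K_j$ in every phase. By induction, $x^*\in K_j$ and $r\le\epsilon_j$ on $K_j$.

Only phases with $\epsilon_j>\Delta$ then contribute lenient regret. By Lemma 4, each contributes at most $Cu_jM(\epsilon_j)/\epsilon_j$. These phases have $j\le CL$, and hence $u_j\le C\log(M(\Delta)/\delta)$. Summing the geometric series proves the claim.

**(ii)** Fix an integer $n\ge\max\{a,2\}$. Choose $b>0$ small enough that

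$$f_0(x)=-b\,w(x)\,x^{(1)},\qquad f_1(x)=f_0(x)+2b\,w(x)\,(x^{(1)})^n$$

both lie in $\mathcal F_k(B)$. Suppose the supremum in the theorem is finite for $f_0$. Then, under $f_0$,

$$\mathbb E_0\sum_{t\ge1}r(x_t)^{2n}=\int_0^12n\,\Delta^{2n-1}\,\mathbb E_0\widetilde R_\infty^{\rm ind}\,d\Delta<\infty.$$

Under $f_0$ we also have $r(x)\ge bw_0x^{(1)}$. It follows that $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ is bounded uniformly in the horizon $T'$. With $G=\{x:x^{(1)}\le1/2\}$, it also follows that $\mathbb E_0T_{\rm out}$ is bounded.

Hence $\mathbb P_0[T_{\rm out}\ge T'/2]\to0$, and the Bretagnolle–Huber inequality gives $\liminf_{T'\to\infty}\mathbb P_1[T_{\rm out}<T'/2]>0$. But $f_1\le0$ on $G$, while $\max f_1\ge bw_0$. Therefore $\mathbb E_1\widetilde R_\infty^{\rm ind}=\infty$ for every $\Delta<bw_0$. ∎
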